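# On the Continuity of Single-Valued Maximally Monotone Operators and Fixed Points of Bregman-Type Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

On every infinite-dimensional real Banach space we construct a densely defined maximally monotone operator that is single-valued on its domain and nowhere norm-to-weak\* continuous. A discontinuous single-valued maximally monotone operator with symmetric domain exists if and only if the space has an infinite-dimensional separable quotient.

We also establish limits to extensions of the Ky Fan type fixed point theorem for Bregman-type projections. Its conclusion fails for some Fitzpatrick distance on every infinite-dimensional Banach space. For the gradient of a Gâteaux differentiable, supercoercive convex function that is bounded on bounded sets, the conclusion holds for all finite-valued convex representations if and only if the function is Fréchet differentiable.

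**Keywords** Bregman distance · Maximally monotone operator · Fixed point · Separable quotient

**Mathematics Subject Classification** 47H05 · 47H10 · 46B20

## 1 Introduction and Preliminaries

Our starting point is the article [11] by Martínez-Legaz, Tamadoni Jahromi and Naraghirad, which introduces the projection mappings associated with the Bregman-type distances of [5]. It contains the following two statements about a maximally monotone operator $S$ that is single-valued on its domain.

**(A)** [11, Proposition 15] The operator $S$ is norm-to-weak\* continuous.

**(B)** [11, Theorem 17] Let $\operatorname{dom}(S)$ be convex and let $h$ be a norm $\times$ weak\* continuous convex representation of $S$. Then $P_X^h\circ f$ has a fixed point for every nonempty compact convex set $X$ and every continuous $f:X\to\operatorname{dom}(S)$.

Here $P_X^h$ is the Bregman-type projection onto $X$. Statement (B) is modelled on Fan's best approximation theorem [8], and its proof uses (A). We ask in which spaces (A) holds, and how far the continuity hypothesis of (B) can be relaxed.

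Statement (A) needs some restriction, as any unbounded positive self-adjoint operator on a Hilbert space shows. Related examples of convex functions appear in [4, 14]. Examples built on a Schauder basis can be lifted from a quotient, so they reach every space with an infinite-dimensional separable quotient. In an arbitrary space one can extend a function from a separable subspace by $+\infty$, as is done for subdifferentials with nonclosed graphs [3], but this destroys single-valuedness. The restriction matters: according to the recent preprint [13], ZFC does not prove that every infinite-dimensional Banach space has such a quotient (relative to the consistency of a measurable cardinal).

Our main result is that (A) nevertheless fails in *every* infinite-dimensional Banach space (Theorem 10). The example is asymmetric, and in general it has to be: a counterexample with symmetric domain exists exactly when there is an infinite-dimensional separable quotient (Theorem 11). We then show that the hypothesis of (B) can only hold in finite dimensions, and that it cannot be replaced by norm continuity, even for the Fitzpatrick function (Theorem 16). For a standard class of gradients we determine exactly when this replacement is valid for all finite-valued representations (Theorem 17).

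In what follows, $E$ is a real Banach space, $t^+:=\max\{t,0\}$ and $t^-:=(-t)^+$. An operator $S:E\rightrightarrows E^*$ is called *single-valued* if $Sx$ is a singleton for each $x\in\operatorname{dom}(S)$. A mapping on a metric space is *piecewise continuous* if the space is a countable union of closed sets on each of which the restriction of the mapping is continuous.

For a maximally monotone $S$, let $H(S)$ be the set of convex, norm $\times$ weak\* lower semicontinuous functions $h:E\times E^*\to\mathbb R\cup\{+\infty\}$ such that $h(x,x^*)\ge\langle x,x^*\rangle$, with equality exactly on the graph of $S$. Its least element is the Fitzpatrick function
$$F_S(x,x^*):=\langle x,x^*\rangle+\sup\{\langle x-z,z^*-x^*\rangle: z^*\in Sz\}.$$
If $g$ is proper, convex and lower semicontinuous, then $\partial g$ is maximally monotone [14], and $h_g(x,x^*):=g(x)+g^*(x^*)$ belongs to $H(\partial g)$. We call $g$ *supercoercive* if $g(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$.

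**Definition 1** Let $S$ be single-valued and maximally monotone, and let $h\in H(S)$. Following [5, 11], for $x\in E$, $y\in\operatorname{dom}(S)$ and $X\subseteq E$ we put
$$D_h(x,y):=h(x,Sy)-\langle x,Sy\rangle,\qquad P_X^h(y):=\operatorname*{argmin}_{x\in X}D_h(x,y).$$
We say that $h$ has the *Fan property* if, for every nonempty compact convex $X\subseteq E$ and every continuous $f:X\to\operatorname{dom}(S)$, some $x\in X$ satisfies $x\in P_X^h(f(x))$.

For a continuous, convex, Gâteaux differentiable $g:E\to\mathbb R$, the distance $D_{h_g}$ is the classical Bregman distance $D^g(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle$.

The next three lemmas collect known results that we shall need.

**Lemma 2** *Let $E$ be infinite dimensional.*

- (i) [10] *If $E$ is separable, it has an infinite-dimensional quotient with a Schauder basis.*
- (ii) ([9]; see also [1, 12]) *If $E^*$ contains an isomorphic copy of $\ell_1$, then $E$ has an infinite-dimensional separable quotient.*
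- (iii) [17] *If $E$ has no infinite-dimensional separable quotient, then every dense subspace of $E$ is barrelled.*

**Lemma 3** *Let $S$ be maximally monotone, and let $V_S$ be the projection onto $E$ of $\operatorname{dom}(F_S)$, a convex set containing $\operatorname{dom}(S)$. Then $\operatorname{int}V_S=\operatorname{int}\operatorname{dom}(S)$* [18, Theorem 27.1], *and $S$ is locally bounded on this set* [14, Theorem 2.28].

**Lemma 4** (a special case of [7, Lemma 4]) *Let $X\subseteq E$ be nonempty, compact and convex. Suppose that $\Phi:X\times X\to\mathbb R$ is continuous, is concave in its first variable and vanishes on the diagonal. Then $\Phi(\cdot,y)\le0$ for some $y\in X$.*

Section 2 deals with statement (A), and Sect. 3 with statement (B).

## 2 Continuity Properties of Single-Valued Maximally Monotone Operators

We first record the part of (A) that is valid in every space. The arguments are standard.

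**Proposition 5** (Piecewise continuity of $S$) *Let $S$ be single-valued and maximally monotone.*

- (i) *Each set $A_n:=\{x\in\operatorname{dom}(S):\|Sx\|\le n\}$ is closed, and $S|_{A_n}$ is norm-to-weak\* continuous.*
- (ii) *No nonzero element of $E^*$ attains its supremum on $\operatorname{dom}(S)$.*
- (iii) *If $\operatorname{int}V_S\neq\emptyset$, then $\operatorname{dom}(S)$ is open and $S$ is norm-to-weak\* continuous. This is the case if $\dim E<\infty$.*

**Proof** (i) Let $x_j\in A_n$ and $x_j\to x$. If $x^*$ is a weak\* cluster point of $(Sx_j)$, then $\|x^*\|\le n$ and $(x,x^*)$ is monotonically related to the graph of $S$. By maximality, $x\in A_n$ and $x^*=Sx$. Weak\* compactness now gives $Sx_j\to Sx$ weakly\*.

(ii) If $u$ attains its supremum on $\operatorname{dom}(S)$ at $x$, then $(x,Sx+u)$ is monotonically related to the graph of $S$. Hence $u=0$.

(iii) A point of $\operatorname{dom}(S)$ outside $\operatorname{int}V_S$ would be a support point of $V_S$, contrary to (ii). By Lemma 3, the domain is open and $S$ is locally bounded, so (i) gives continuity. If $\dim E<\infty$, then $V_S$ has interior points because, by (ii), it lies in no hyperplane. $\square$

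The proof of (A) in [11] passes from (ii) directly to the openness of the domain. To show that this step fails in every infinite-dimensional space, we need a substitute for a Schauder basis. We begin with a selection lemma in the spirit of [10].

**Lemma 6** *Let $(u_n)$ be a weak\* null sequence in $E^*$ with $\inf_n\|u_n\|>0$. There are a subsequence $(e_k^*)_{k\ge0}$ of $(u_n)$ and a bounded sequence $(e_k)_{k\ge0}$ in $E$ such that $\langle e_j,e_k^*\rangle=\delta_{jk}$.*

**Proof** We may assume that $\|u_n\|\ge1$. For a closed subspace $Y$ of finite codimension, we claim that $\liminf_n\|u_n|_Y\|\ge1/2$. Indeed, $\|u_n|_Y\|=\operatorname{dist}(u_n,Y^\perp)$. Suppose that $\|u_n-v_n\|\le c$ along a subsequence, with $v_n\in Y^\perp$. As $Y^\perp$ is finite dimensional, we may assume that $v_n\to v$ in norm. Weak\* lower semicontinuity of the norm gives $\|v\|\le c$, and therefore $1\le2c$.

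We can thus choose recursively a subsequence $(e_k^*)$ and vectors $z_k$ such that $\|z_k\|\le3$, $\langle z_k,e_k^*\rangle=1$ and
$$\langle z_k,e_j^*\rangle=0,\qquad|\langle z_j,e_k^*\rangle|\le2^{-k-1}\qquad(j<k).$$
The operator $A:\ell_1\to\ell_1$ given by $(Aa)_k:=\sum_ja_j\langle z_j,e_k^*\rangle$ satisfies $\|A-I\|\le1/2$. Put $e_k:=\sum_ja_jz_j$, where $a$ is the image under $A^{-1}$ of the $k$th unit vector. These vectors are biorthogonal to $(e_k^*)$, and $\|e_k\|\le6$. $\square$

**Definition 7** Let $(e_k,e_k^*)_{k\ge0}$ be a biorthogonal system with $(e_k)$ bounded and $(e_k^*)$ weak\* null. Put
$$K:=\{x\in E:\langle x,e_k^*\rangle\le0\text{ for all }k\},\qquad R_nx:=x-\sum_{k\le n}\langle x,e_k^*\rangle e_k.$$
The system is a *one-sided basis* if $\operatorname{dist}(R_nx,K)\to0$ for every $x\in E$. It is a *two-sided basis* if this holds with $K\cap(-K)$ in place of $K$.

The second half of the next proof uses a weak\* null sequence that is not weakly null. Polyrakis and Xanthos [15] used cones related to such sequences to characterize non-Grothendieck spaces.

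**Theorem 8** (Existence of one-sided bases) *Every infinite-dimensional Banach space has a one-sided basis. If it has an infinite-dimensional separable quotient, it has a two-sided basis.*

**Proof** Suppose first that $E$ has such a quotient. By Lemma 2(i), there is a quotient map $Q$ from $E$ onto a space with a normalized Schauder basis $(b_k)$. Let $(b_k^*)$ be the coefficient functionals, put $e_k^*:=b_k^*\circ Q$, and choose a bounded sequence $(e_k)$ with $Qe_k=b_k$. Then $(e_k^*)$ is weak\* null, $K\cap(-K)=\ker Q$, and $\operatorname{dist}(R_nx,\ker Q)=\|QR_nx\|\to0$.

Now suppose that $E$ has no such quotient. Then $E$ is not reflexive. Otherwise, any separable infinite-dimensional closed subspace of $E^*$ would be the dual of a separable quotient of $E$. Hence $E^*$ contains a bounded sequence with no weakly convergent subsequence. By Lemma 2(ii) and Rosenthal's $\ell_1$ theorem [16], we may take this sequence to be weakly Cauchy. It then converges weakly\* but not weakly.

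Subtracting the weak\* limit, passing to a subsequence and rescaling, we obtain a weak\* null sequence $(e_k^*)$ and a unit vector $x^{**}\in E^{**}$ with $\langle e_k^*,x^{**}\rangle\ge1$ for all $k$. By Lemma 6, we may assume that there is a bounded biorthogonal sequence $(e_k)$ in $E$.

Define $T:E\to c_0$ by $Tx:=(\langle x,e_k^*\rangle)_k$, and order $c_0$ coordinatewise. We claim that
$$\text{for every }\xi\in c_0\text{ there is }z\in E\text{ with }Tz\ge\xi\text{ and }\|z\|\le2\|\xi\|_\infty.\tag{1}$$
Consider the convex set $W:=\{\zeta\in c_0:\zeta\le Tz\text{ for some }z\text{ with }\|z\|\le1\}$. Suppose that some $\xi$ with $\|\xi\|_\infty\le1$ lies outside $\overline W$, and separate it strictly from $\overline W$ by $a\in\ell_1$. Then $a\ge0$, and
$$\Big\|\sum_ka_ke_k^*\Big\|<\sum_ka_k\xi_k\le\sum_ka_k\le\Big\langle\sum_ka_ke_k^*,x^{**}\Big\rangle,$$
which is impossible. So $\overline W$ contains the unit ball. Consequently, every $\xi\in c_0$ satisfies $\xi\le Tz+\xi'$ for some $z$ and $\xi'$ with $\|z\|\le\|\xi\|_\infty$ and $\|\xi'\|_\infty\le\|\xi\|_\infty/2$. Iterating and summing proves (1).

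Finally, fix $x\in E$ and apply (1) to $\xi:=TR_nx$. The resulting $z$ satisfies $R_nx-z\in K$. Therefore
$$\operatorname{dist}(R_nx,K)\le2\sup_{k>n}|\langle x,e_k^*\rangle|\to0.\qquad\square$$

A one-sided basis provides an expansion of every $x^*\in E^*$ that is nonpositive on $K$. Indeed, such a functional satisfies $\langle R_nw,x^*\rangle\le\|x^*\|\operatorname{dist}(R_nw,K)$. Applying this to $w$ and to $-w$, we get $\langle R_nw,x^*\rangle\to0$, that is,
$$\langle w,x^*\rangle=\sum_{k\ge0}\langle w,e_k^*\rangle\langle e_k,x^*\rangle\qquad\forall w\in E.\tag{2}$$

**Corollary 9** *Every infinite-dimensional Banach space contains a closed convex cone that has empty interior and a point at which no nonzero functional supports it.*

**Proof** Take the cone $K$ of a one-sided basis. If $x\in K$ and $\varepsilon>0$, then $x+\varepsilon e_k\notin K$ for large $k$, so $K$ has empty interior. Let $x^*$ attain its supremum on $K$ at $-\sum_k2^{-k}e_k$. This supremum is $0$. Thus the numbers $\langle e_k,x^*\rangle$ are nonnegative and $\sum_k2^{-k}\langle e_k,x^*\rangle=0$. By (2), $x^*=0$. $\square$

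We now come to the main result. Its last assertion shows that, in any given infinite-dimensional space, a single operator exhibits all the scalar discontinuities allowed by Proposition 5(i).

**Theorem 10** (A universal discontinuous operator) *Let $E$ be infinite dimensional. There are a proper lower semicontinuous convex function $g$ on $E$ and a vector $e\in E$ such that the maximally monotone operator $S:=\partial g$ has the following properties.*

- (i) *$S$ is single-valued, and its domain is dense and has empty interior.*
- (ii) *The graph of $x\mapsto\langle e,Sx\rangle$ is dense in $E\times\mathbb R$. In particular, $S$ is norm-to-weak\* continuous at no point of its domain.*
- (iii) *A real function $\varphi$ on a metric space $M$ has the form $\varphi=\langle e,Sf(\cdot)\rangle$ for some continuous $f:M\to\operatorname{dom}(S)$ if and only if $\varphi$ is piecewise continuous.*

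**Proof** Take a one-sided basis, and put
$$g(x):=\frac12\sum_{k\ge0}8^k\big(\langle x,e_k^*\rangle^+\big)^2,\qquad e:=\sum_{k\ge0}(-2)^{-k}e_k.$$
The function $g$ is the supremum of its partial sums, which are convex and differentiable, and $g(0)=0$.

Let $x^*\in\partial g(x)$. Since $g(x+z)\le g(x)$ for $z\in K$, the functional $x^*$ is nonpositive on $K$, so (2) applies. Differentiating $t\mapsto g(x+te_k)$ at $0$ gives $\langle e_k,x^*\rangle=8^k\langle x,e_k^*\rangle^+$. Hence $x^*$ is determined by $x$, and
$$\langle e,Sx\rangle=\sum_{k\ge0}(-4)^k\langle x,e_k^*\rangle^+\qquad\forall x\in\operatorname{dom}(S).\tag{3}$$

Let $C$ be the set of all $x$ such that $\langle x,e_k^*\rangle\le0$ for all large $k$. At each point of $C$, the function $g$ agrees with one of its partial sums, whose gradient there is a subgradient of $g$. Thus $C\subseteq\operatorname{dom}(S)$. Moreover, $C$ contains $K+\operatorname{span}\{e_k\}$, which is dense by Definition 7.

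Given $x\in C$ and $\alpha\in\mathbb R$, consider large $k$ with $(-1)^k\alpha\ge0$, and put
$$x_k:=x+\big(4^{-k}|\alpha|-\langle x,e_k^*\rangle\big)e_k\in C.$$
Then $x_k\to x$, and (3) gives $\langle e,Sx_k\rangle=\langle e,Sx\rangle+\alpha$. This proves (ii). By Proposition 5(iii), $\operatorname{dom}(S)$ has empty interior, which completes (i).

In (iii), necessity follows from Proposition 5(i), using the closed sets $f^{-1}(A_n)$. For sufficiency, we write $\varphi$ as a pointwise finite sum of continuous functions, as in [6]. There are closed sets $M_1\subseteq M_2\subseteq\cdots$ covering $M$ such that $\varphi|_{M_n}$ is continuous and bounded by $n$ in absolute value. By Tietze's theorem, $\varphi|_{M_n}$ extends to a continuous $\varphi_n:M\to[-n,n]$. Put $\varphi_0:=0$, $d_n:=\varphi_n-\varphi_{n-1}$ and
$$f(t):=\sum_{n\ge1}\Big(4^{-2n}d_n(t)^+e_{2n}+4^{-2n-1}d_n(t)^-e_{2n+1}\Big).$$
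The series converges uniformly because $|d_n|\le2n$, so $f$ is continuous. For each $t$, only finitely many $d_n(t)$ are nonzero. Hence $f(t)\in C$, and (3) yields $\langle e,Sf(t)\rangle=\sum_nd_n(t)=\varphi(t)$. $\square$

Thus (A) holds in $E$ if and only if $\dim E<\infty$. For operators with symmetric domain the answer is different.

**Theorem 11** (Operators with symmetric domain) *For an infinite-dimensional $E$, the following statements are equivalent.*

- (i) *$E$ has an infinite-dimensional separable quotient.*
- (ii) *Some linear single-valued maximally monotone operator on $E$ is not norm-to-weak\* continuous.*
- (iii) *Some single-valued maximally monotone operator $S$ on $E$ with $\operatorname{dom}(S)=-\operatorname{dom}(S)$ is not norm-to-weak\* continuous.*

**Proof** (i)$\Rightarrow$(ii). This is the usual diagonal example. Take a two-sided basis and put $g(x):=\frac12\sum_k8^k\langle x,e_k^*\rangle^2$. The domain of $g$ is a dense subspace. For $x\in\operatorname{dom}(g)$, we have $x^*\in\partial g(x)$ if and only if
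$$\langle w,x^*\rangle=\sum_k8^k\langle x,e_k^*\rangle\langle w,e_k^*\rangle\qquad\forall w\in\operatorname{dom}(g).$$
So $\partial g$ is linear and single-valued. It maps the null sequence $(4^{-k}e_k)$ to the unbounded sequence $(2^ke_k^*)$, which cannot converge weakly\*.

(ii)$\Rightarrow$(iii) is obvious.

(iii)$\Rightarrow$(i). Assume that (i) fails, and let $S$ be single-valued and maximally monotone with symmetric domain. Since $V_S$ is convex, it contains $0$. Choose $v^*$ with $F_S(0,v^*)<+\infty$, take $c>\max\{F_S(0,v^*),\|v^*\|\}$, and put
$$B:=\{x\in E:F_S(x,x^*)\le c\text{ for some }x^*\text{ with }\|x^*\|\le c\}\subseteq V_S.$$
This set is convex. It is closed, by weak\* compactness and the norm $\times$ weak\* lower semicontinuity of $F_S$.

Let $x\in\operatorname{dom}(S)$. Convexity of $F_S$ on the segment from $(0,v^*)$ to $(x,Sx)$ shows that $tx\in B$ for small $t>0$, and the same holds for $-x$. Hence the closed, convex, symmetric set $B\cap(-B)$ absorbs every point of $Y:=\operatorname{span}\operatorname{dom}(S)$. The subspace $Y$ is dense by Proposition 5(ii), so it is barrelled by Lemma 2(iii). Therefore $B$ contains a ball of $Y$ and, being closed, a ball of $E$. By Proposition 5(iii), $S$ is norm-to-weak\* continuous. $\square$

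**Remark 12** The preprint [13] proves that the assertion "every infinite-dimensional Banach space has an infinite-dimensional separable quotient" is independent of ZFC, relative to the consistency of a measurable cardinal. By Theorem 11, the same is then true of the assertion that (A) has a *linear* counterexample in every infinite-dimensional Banach space. None of our proofs depends on [13].

## 3 Fixed Points of Bregman-Type Projections

We start by showing that (B) is a finite-dimensional statement. In particular, it is unaffected by the failure of (A).

**Proposition 13** *Let $S$ be maximally monotone. If some $h\in H(S)$ is norm $\times$ weak\* continuous, then $\dim E<\infty$.*

**Proof** Let $y^*\in Sy$. There are a ball $U$ centered at $y$ and a finite-dimensional subspace $L\subseteq E$ such that $h$ is bounded above on $U\times(y^*+L^\perp)$. For $x\in U$ and $u\in L^\perp$, the function $t\mapsto\langle x,y^*+tu\rangle$ is then bounded above on $\mathbb R$, so $\langle x,u\rangle=0$. Thus $L^\perp=\{0\}$ and $E=L$. $\square$

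The natural substitute in infinite dimensions is norm continuity. Every finite-valued $h\in H(S)$ has this property, being convex and lower semicontinuous on the Banach space $E\times E^*$. The argument of [11] gives the following positive result.

**Proposition 14** (Sufficient conditions for the Fan property) *Let $S$ and $h$ be as in Definition 1. Then $h$ has the Fan property in each of the following cases:*

- (i) *$h$ is finite-valued and $S$ is norm-to-norm continuous.*
- (ii) *$h=h_g$ for a continuous, convex, Gâteaux differentiable $g:E\to\mathbb R$.*

**Proof** In both cases $D_h$ is finite and jointly continuous. In case (ii), this follows from the local boundedness and norm-to-weak\* continuity of $\nabla g$. Apply Lemma 4 to $\Phi(x,y):=D_h(y,f(y))-D_h(x,f(y))$. $\square$

In case (ii), it is not enough that $\partial g$ be single-valued.

**Corollary 15** *Let $E$, $g$ and $S$ be as in the proof of Theorem 10. There is a nondegenerate segment $X\subseteq\operatorname{dom}(S)$ such that the mappings $P_X^{h_g}\circ f$, with $f:X\to\operatorname{dom}(S)$ continuous, are exactly the piecewise continuous self-mappings of $X$. In particular, $h_g$ does not have the Fan property.*

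**Proof** Put $v:=\sum_{k\ge1}2^{-k}e_k$ and $X:=\{te-v:0\le t\le1\}$. Then $X\subseteq C$ and $g(te-v)=t^2/2$. Up to a term independent of $t$, the distance $D_{h_g}(te-v,y)$ equals $t^2/2-t\langle e,Sy\rangle$. It is minimized on $[0,1]$ exactly at the point nearest to $\langle e,Sy\rangle$. The first assertion now follows from Theorem 10(iii). The mapping that sends $[0,1/2]$ to $1$ and $(1/2,1]$ to $0$ is piecewise continuous and has no fixed point. $\square$

In the remaining results, $S$ is an everywhere defined gradient, so it does satisfy the conclusion of (A). By the *polygonal path* of a null sequence $(y_j)_{j\ge0}$ we mean the continuous mapping $\gamma:[0,1]\to E$ with $\gamma(0)=0$ and $\gamma(2^{-j})=y_j$ that is affine on each $[2^{-j-1},2^{-j}]$. The idea of building convex functions that are Gâteaux but not Fréchet differentiable from weak\* null sequences comes from Borwein and Fabian [2].

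**Theorem 16** (Failure for the Fitzpatrick function) *On every infinite-dimensional Banach space $E$ there is a convex Gâteaux differentiable function $g:E\to\mathbb R$, bounded on bounded sets, such that $F_{\nabla g}$ does not have the Fan property. If the norm of $E$ is Gâteaux differentiable away from $0$, then $g$ can be chosen supercoercive, so that $F_{\nabla g}$ is finite-valued and norm continuous.*

**Proof** Take a one-sided basis. We use only that it is biorthogonal, with $(e_k)$ bounded and $(e_k^*)$ weak\* null. Let $\Sigma$ be the weak\* compact set of nonnegative sequences $a=(a_k)_{k\ge2}\in\ell_1$ with $\sum_ka_k\le1$. Put
$$u_a:=\sum_{k\ge2}a_ke_k^*,\qquad q(a):=\frac12\sum_{k\ge2}2^{-k}a_k^2,\qquad N(z):=\max_{a\in\Sigma}\{\langle z,u_a\rangle-q(a)\}.$$
The maximand is jointly continuous on $E\times\Sigma$ and strictly concave in $a$. Thus the maximizer $a(z)$ is unique and depends weak\* continuously on $z$. The nonnegative, Lipschitz, convex function $N$ therefore has the norm-to-weak\* continuous subgradient selection $z\mapsto u_{a(z)}$. So $N$ is Gâteaux differentiable, with $\nabla N(z)=u_{a(z)}$.

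For $z\in E$, write
$$\alpha:=\langle z,e_0^*\rangle,\qquad\beta:=\langle z,e_1^*\rangle,\qquad w:=\alpha+N(z),\qquad m:=(w-1)^+,$$
and define
$$g(z):=\tfrac12\alpha^2+\tfrac12\beta^2+N(z)+\tfrac12m^2.$$
This function is convex, bounded on bounded sets and Gâteaux differentiable, with
$$\nabla g(z)=(\alpha+m)e_0^*+\beta e_1^*+(1+m)u_{a(z)}.$$

Let $X$ consist of the points $p_s:=se_0+(\frac52-s)e_1$ with $1\le s\le\frac32$. Write $D:=D_{F_{\nabla g}}$, so that
$$D(p_s,y)=\sup_z\langle p_s-z,\nabla g(z)-\nabla g(y)\rangle.\tag{4}$$
Since $\langle z,u_{a(z)}\rangle=N(z)+q(a(z))$, we have
$$\langle p_s-z,\nabla g(z)\rangle=(s-\alpha)\alpha+(\tfrac52-s-\beta)\beta+(s-w)m-N(z)-(1+m)q(a(z)).\tag{5}$$
We compare (4) with the functions
$$\phi(s):=\tfrac14\big(s^2+(\tfrac52-s)^2\big),\qquad\psi(s):=\phi(s)+\tfrac14(s-1)^2.$$

First let $y=0$, so that $\nabla g(y)=0$. If $w\le1$, the right-hand side of (5) is at most $\phi(s)$. If $w>1$, then $(s-w)m\le w-1$. Using $N(z)=w-\alpha$ and $s\le\frac32$, we get
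$$(s-\alpha)\alpha+(s-w)m-N(z)\le(s+1-\alpha)\alpha-1\le\tfrac14(s+1)^2-1\le\tfrac14s^2,$$
so the same bound holds. It is attained at $z=p_s/2$. Hence
$$D(p_s,0)=\phi(s).\tag{6}$$

Next let $k\ge2$, and let $y$ belong to the segment joining $2^{-k}e_k$ and $2^{-k-1}e_{k+1}$. Then $y=\sum_j2^{-j}a_je_j$ for some $a\in\Sigma$ with $a_k+a_{k+1}=1$. Suppose that $t\ge0$ and
$$z\in y+t(e_k+e_{k+1})+\operatorname{span}\{e_0,e_1\}.$$
For $b\in\Sigma$ we have
$$\langle z,u_b\rangle-q(b)=q(a)-q(b-a)+t(b_k+b_{k+1}).$$
Thus $a(z)=a$ and $N(z)=q(a)+t$. Taking $z=y$ gives $\nabla g(y)=u_a$.

The expression in (4) is therefore (5) plus $\langle z,u_a\rangle$. For every $z\in E$ we have $\langle z,u_a\rangle\le N(z)+q(a)$ and $(s-w)m\le\frac14(s-1)^2$. So this expression is at most $\psi(s)+q(a)$. At the point
$$z=\tfrac12p_s+y+\big(\tfrac12-q(a)\big)(e_k+e_{k+1})$$
we have $N(z)=\frac12$ and $m=s-w=\frac12(s-1)$, and the expression equals $\psi(s)-mq(a)$. Consequently,
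$$|D(p_s,y)-\psi(s)|\le q(a)\le2^{-k}.\tag{7}$$

The unique minimizer of $\phi$ is $5/4$, and that of $\psi$ is $7/6$. Choose $\eta>0$ with the following property: on $[1,\frac32]$, any function uniformly within $2\eta$ of $\phi$ has all its minimizers to the right of $6/5$, and any function within $2\eta$ of $\psi$ has all its minimizers to the left of $6/5$. Let $\gamma$ be the polygonal path of $(2^{-k}e_k)_{k\ge k_0}$, where $k_0\ge2$ and $2^{-k_0}\le\eta$. Put
$$f(p_s):=\gamma\big((s-\tfrac65)^+\big).$$
If $s\le6/5$, then by (6) all projections of $f(p_s)$ have parameter greater than $6/5$. If $s>6/5$, then by (7) they all have parameter smaller than $6/5$. So there is no fixed point.

Finally, suppose that $j:=\frac12\|\cdot\|^2$ is Gâteaux differentiable, and replace $g$ by the supercoercive function $g+\varepsilon j$. This adds $\varepsilon\langle p_s-z,\nabla j(z)-\nabla j(y)\rangle$ to the expression in (4). The added term is at most $\varepsilon D^j(p_s,y)$ for all $z$, since $F_{\nabla j}\le h_j$. At the points $z$ used for the lower bounds in (6) and (7), which form a bounded set, it is at least $-c\varepsilon$ for some constant $c$. For small $\varepsilon>0$, the distance thus changes by at most $\eta$ on $X\times\gamma([0,1])$, and the same $f$ works. The new Fitzpatrick function is finite because it is majorized by $h_{g+\varepsilon j}$. $\square$

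We now prove that, for a standard class of gradients, the norm continuity of $S$ in Proposition 14(i) is also necessary.

**Theorem 17** (Characterization of the Fan property) *Let $g:E\to\mathbb R$ be convex, Gâteaux differentiable, supercoercive and bounded on bounded sets. Every finite-valued $h\in H(\nabla g)$ has the Fan property if and only if $g$ is Fréchet differentiable on $E$.*

**Proof** The gradient of a Fréchet differentiable convex function is norm-to-norm continuous [14], so sufficiency follows from Proposition 14(i).

Suppose that $g$ is not Fréchet differentiable at some point. Translating $g$ and subtracting an affine function transform the representations of its gradient by translations and affine terms, and merely translate the associated distances. We may therefore assume that the point is $0$, that $g(0)=0$ and that $\nabla g(0)=0$. Then $g\ge0$, and $g^*$ is finite and nonnegative.

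*Step 1: a path along which $\nabla g$ stays away from $0$.* There are $\varepsilon>0$ and nonzero $y_n\to0$ with $g(y_n)\ge\varepsilon\|y_n\|$. The sequence $u_n:=\nabla g(y_n)$ is bounded and weak\* null. From
$$g(y)+g^*(\nabla g(y))=\langle y,\nabla g(y)\rangle\tag{8}$$
we get $\|u_n\|\ge\varepsilon$ and $g^*(u_n)\to0$. By Lemma 6, after passing to a subsequence, there are vectors $e_n$ and a constant $L$ with $\|e_n\|\le L$ and $\langle e_j,u_n\rangle=\delta_{jn}$. Choose positive numbers $t_n\to0$ with $t_n\ge4g^*(u_j)$ whenever $|j-n|\le1$, and let $\gamma$ be the polygonal path of $(t_ne_n)$.

Consider $y=(1-\lambda)t_ne_n+\lambda t_{n+1}e_{n+1}$ with $0\le\lambda\le1$, and put $\tau:=(1-\lambda)t_n+\lambda t_{n+1}$. Averaging the Fenchel–Young inequalities for $u_n$ and $u_{n+1}$ gives
$$g(y)\ge\tfrac12\big(\tau-g^*(u_n)-g^*(u_{n+1})\big)\ge\frac\tau4\ge\frac{\|y\|}{4L}.$$
As $y\ne0$, it follows from (8) that
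$$\|\nabla g(\gamma(t))\|\ge\rho:=\frac1{4L}\qquad(0<t\le1).\tag{9}$$
There is also a constant $M$ with $\|\nabla g(\gamma(t))\|\le M$ for all $t$. By (8), after discarding an initial part of the sequence, we may assume that $g^*(\nabla g(\gamma(t)))\le1$ for all $t$.

*Step 2: a gap between $F_{\nabla g}$ and $h_g$.* By the definitions,
$$h_g(x,x^*)-F_{\nabla g}(x,x^*)=\inf_z\Big\{D^g(x,z)+\big[g(z)+g^*(x^*)-\langle z,x^*\rangle\big]\Big\},$$
and both summands are nonnegative. Let $\|x^*\|\le M$. The bracket is at least $g(z)-M\|z\|$, which exceeds $4$ outside some ball. On that ball $g$ and $\nabla g$ are bounded, so $D^g(x,z)\to+\infty$ as $\|x\|\to\infty$, uniformly for $z$ in the ball. Hence there is $\bar x\in E$ such that
$$F_{\nabla g}(x,x^*)\le h_g(x,x^*)-4\qquad(\|x-\bar x\|\le1,\ \|x^*\|\le M).\tag{10}$$

*Step 3: the representation.* Put $\ell(x):=g(\bar x)+\langle x-\bar x,\nabla g(\bar x)\rangle$ and $\Theta(x,x^*):=1+h_g(x,x^*)-\ell(x)$, so that $\Theta\ge1$. The function $g-\ell$ is nonnegative and supercoercive, and $g^*(x^*)\ge\|x^*\|-\sup_{\|x\|\le1}g(x)$. Thus, for some $c\ge0$,
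$$\|x-\bar x\|+\|x^*\|\le\Theta(x,x^*)+c\le(1+c)\Theta(x,x^*).\tag{11}$$
Put $\eta:=1/(1+c)$. By Step 1, $E$ is infinite dimensional, so there are unit vectors $d\in E$ and $d^*\in E^*$ with $\langle d,\nabla g(\bar x)\rangle=0$ and $\langle d,d^*\rangle=1$. Choose $0<\delta\le\min\{1,\rho/4\}$ such that $g\le g(\bar x)+1$ on
$$X:=\{\bar x+sd:|s|\le\delta\}.$$
With $\sigma(x):=\langle x-\bar x,d^*\rangle$, define
$$\kappa(x,x^*):=\ell(x)-1+\eta\max\{-\sigma(x),\ \sigma(x)-2\delta+\|x^*\|\},\qquad h:=\max\{F_{\nabla g},\kappa\}.$$
The function $\kappa$ is convex and norm $\times$ weak\* lower semicontinuous, and $\kappa\le h_g$ by (11). Hence $F_{\nabla g}\le h\le h_g$, and $h$ is a finite-valued member of $H(\nabla g)$.

*Step 4: the projections.* As $\nabla g$ is norm-to-weak\* continuous, we may shorten $\gamma$ once more so that $|\langle d,\nabla g(\gamma(t))\rangle|<\eta$ for all $t$. Let $x=\bar x+sd\in X$ and $x^*=\nabla g(\gamma(t))$. By (10),
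$$F_{\nabla g}(x,x^*)\le g(\bar x)-2\le\kappa(x,x^*).$$
Therefore, up to a term independent of $s$, the distance $D_h(x,\gamma(t))$ equals
$$\eta\max\{-s,\ s-2\delta+\|x^*\|\}-s\langle d,x^*\rangle.$$

For $t=0$ this is $-\eta s$, so $P_X^h(\gamma(0))=\{\bar x+\delta d\}$. For $t>0$, (9) gives $\|x^*\|\ge4\delta$. The maximum is then attained by its second entry, and the whole expression is strictly increasing in $s$. So $P_X^h(\gamma(t))=\{\bar x-\delta d\}$.

It follows that, for the continuous mapping $f(\bar x+sd):=\gamma(s^+/\delta)$, the composition $P_X^h\circ f$ has no fixed point. $\square$

Taking $g=\frac12\|\cdot\|^2$, we obtain a geometric characterization.

**Corollary 18** *Let the norm of $E$ be Gâteaux differentiable away from $0$. It is Fréchet differentiable away from $0$ if and only if every finite-valued convex representation of the duality mapping has the Fan property.*

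## 4 Conclusions

All single-valued maximally monotone operators on a Banach space are norm-to-weak\* continuous exactly when the space is finite dimensional. In every other Banach space, one subdifferential exhibits all the scalar discontinuities compatible with piecewise continuity. The construction uses one-sided bases, which always exist, whereas counterexamples with symmetric domain require an infinite-dimensional separable quotient.

The fixed point theorem of [11] extends to infinite dimensions when the representation is finite-valued and the operator is norm-to-norm continuous. For gradients of supercoercive convex functions that are bounded on bounded sets, this continuity is necessary if all finite-valued representations are to be covered. We have not determined whether it is also necessary for operators that are not gradients.
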